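# The worst-case performance of the square relaxation for the non-oriented two-dimensional bin packing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of packing rectangular items, which may be rotated by 90°, into the minimum number of identical rectangular bins. Dell'Amico, Martello and Vigo relaxed it by cutting every item into squares with Euclid's algorithm. We prove that, over all bin shapes, the asymptotic worst-case performance ratio of this relaxation (with unit squares retained) is exactly 1/3. The bound they computed from the squares has ratio 1/4. We give an $O(n\log n)$ bound, computed from the same squares, that attains 1/3, so even an optimal packing of the squares is no better in the worst case. Cutting each item into the fewest squares can lower the ratio to 11/36 or less, and no way of cutting all items into squares gives more than 2/5. For the variant that leaves non-rotatable items uncut, we only show that the ratio of the relaxation lies between 1/3 and 1/2.

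*Keywords:* Cutting and packing; Lower bound; Worst-case analysis

## 1. Introduction

An instance of the *Non-Oriented Two-Dimensional Bin Packing Problem* (2BP|R|F) consists of $n$ rectangular *items*, of width $w_j$ and height $h_j$ $(j=1,\dots,n)$, and of the width $W$ and height $H$ of the *bins*. The items are to be packed without overlap, with edges parallel to those of the bins, and may be rotated by 90°. We denote by $z$ the minimum number of bins needed. The problem is strongly NP-hard. Exact methods and relaxations are surveyed by Iori et al. [9].

The *continuous lower bound* $LB_C=\lceil\sum_j w_jh_j/(WH)\rceil$ satisfies $LB_C\ge z/4$, and this is tight (Martello and Vigo [14]). The first bound designed for 2BP|R|F is due to Dell'Amico, Martello and Vigo [7]. Their procedure CUTSQ repeatedly removes from each item the largest possible square. Rotation is irrelevant for squares, and they compute a lower bound $LB$ on the optimal value $z_{SQ}$ of the resulting instance. They also mention cutting into the fewest squares as an alternative. Further bounds were given by Boschetti and Mingozzi [1] and by Clautiaux et al. [5]. To our knowledge, no guarantee beyond the inherited 1/4 was known for $LB$ or $z_{SQ}$, and the loss caused by the cutting had not been determined.

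The *asymptotic worst-case performance ratio* of a lower bound $L$ is
$$R(L)=\lim_{t\to\infty}\ \inf\{L(I)/z(I): z(I)\ge t\}.$$
Our main result is that, over all bin shapes, $R(z_{SQ})=1/3$. In Section 2 we show that $R(LB)=1/4$ and $R(z_{SQ})\le 1/3$. In Section 3 we introduce a bound $LB^*\le z_{SQ}$, computable in $O(n\log n)$ time, such that $z\le 3LB^*+1$. In Section 4 we show that using the fewest squares can be strictly worse than CUTSQ, and that no rule for cutting all items into squares has ratio above 2/5. By comparison, the approximation algorithm of Sharma [15], which keeps the items whole, has asymptotic ratio arbitrarily close to $1.691\ldots$, and so yields polynomial-time lower bounds with ratio about 0.59.

Section 5 deals with long bins and square bins. It also treats a second relaxation from [7], in which the items that cannot be rotated are left uncut. The examples of Sections 2 and 4 do not apply to that relaxation, and throughout $LB$ denotes the bound computed without it.

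We assume that the data are positive integers, with $W\ge H$, $h_j\le w_j\le W$ and $h_j\le H$. CUTSQ produces from item $j$ exactly $k_j=\lfloor w_j/h_j\rfloor$ squares of size $h_j$. If $r_j=w_j-k_jh_j$ is positive, it then continues on the residual $h_j\times r_j$ rectangle, and hence produces at least one square of size $r_j$. We denote by $l_i$ $(i\in M)$ the sizes of all squares produced. Unit squares are discarded in [7]. We retain them, which can only increase $z_{SQ}$ and ensures that $LB_C\le z_{SQ}$.

## 2. Limits of the relaxation

Call an item *exclusive* if $w_j>\max\{H,W/2\}$ and $h_j>H/2$. Such an item cannot be rotated and always contains the center of the bin in its interior. Hence $z=n$ if all items are exclusive.

The bound of [7] is $LB=\max\{LB_C,\max_{0\le q\le H/2}L(q)\}$. We only need $L(q)$ when no square is larger than $W/2$. In this case, with $S=\{i\in M:l_i>H/2\}$, Eqs. (6) and (7) of [7] reduce to
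$$L(q)=\max\left\{\left\lceil\frac{\sum_{i\in S}l_i}{W}\right\rceil,\ \left\lceil\frac{|S|}{\lfloor W/\lfloor H/2+1\rfloor\rfloor}\right\rceil,\ \left\lceil\frac{\sum_{l_i\ge q}l_i^2+\sum_{l_i>H-q}l_i(H-l_i)}{WH}\right\rceil\right\}.\tag{1}$$

**Proposition 1.** $R(LB)=1/4$.

**Proof.** We have $LB\ge LB_C\ge z/4$. For the converse, fix $n=4t$, let $H$ be even and large, and set
$$W=2H+4,\qquad w_j=H+3,\qquad h_j=H/2+3+j\qquad(j=1,\dots,n).$$
All items are exclusive, so $z=4t$. Item $j$ is cut into one square of size $h_j$, one of size $r_j=H/2-j$, and further squares of size at most $2j+3$ and total area $O(H)$.

As $H\to\infty$, the first fraction in (1) tends to $t$, and the second equals $t$. In the numerator of the third, apart from $O(H)$, item $j$ contributes

- $h_j^2$ always;
- $r_j^2$ only if $j\le H/2-q$;
- $h_j(H-h_j)$ only if $j>H/2-q-3$.

For any $q$ there are thus at most $2n+3$ such terms, and each, divided by $WH$, tends to $1/8$. The third fraction is therefore at most $t+3/8+o(1)$, uniformly in $q$. Its ceiling for $q=0$ is $LB_C$. Hence $LB\le t+1$ for large $H$. □

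We now show that most of this loss is due to the relaxation itself. A *cutting rule* $D$ partitions every item into finitely many squares with edges parallel to those of the item. It may depend on the whole instance, and the sizes need not be integers. Let $z_D$ be the minimum number of bins needed for the resulting squares.

**Theorem 2.** *If $D$ always cuts from item $j$ a square of size $h_j$, then $R(z_D)\le1/3$, even for bins with $W=2H$. In particular, $R(z_{SQ})\le 1/3$.*

**Proof.** Let $W=12t$ and $H=6t$. For $i=1,\dots,t$, take three items of *type* $i$, of size $(6t+1)\times(3t+i)$. All items are exclusive, so $z=3t$.

Remove from each item of type $i$ its square of size $3t+i$. What is left, pushed together if necessary and rotated, is a *residual* rectangle of width $3t+i$ and height $3t+1-i$, which contains all other squares of the item.

For $i=1,\dots,t$, place the three removed squares of type $i$ side by side on the bottom of bin $i$. This is possible because $3(3t+i)\le W$. The free strip above them has height $3t-i$, which is exactly the height of a residual of type $i+1$. For $i<t$, the three residuals of type $i+1$ fit side by side in this strip. One more bin takes the residuals of type 1. Hence $z_D\le t+1$. □

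Pairing each size with the complement of the next one is a device familiar from worst-case lists for one-dimensional bin packing (Johnson et al. [10]). Here the complements are supplied by the cutting.

As a numerical example, let $W=100$ and $H=50$, the size of the rectangular bins in the experiments of [7]. Take three copies of each of the items $51\times26,\ 51\times27,\dots,51\times33$. Then $z=24$, while the above construction packs all the squares into 9 bins.

## 3. A lower bound that attains the limit

A function $f:[0,C]\to[0,1]$ is *dual feasible for $C$* if $\sum_i x_i\le C$ implies $\sum_i f(x_i)\le1$ for every finite family of non-negative numbers $x_i$. Fekete and Schepers [8] proved that, if $u$ is dual feasible for $H$ and $v$ is dual feasible for $W$, then the sum of $u(\text{height})\,v(\text{width})$ over the rectangles packed into one bin is at most 1. Consequently,
$$z_{SQ}\ge\sum_{i\in M}u(l_i)v(l_i).\tag{2}$$

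The function $u_q$ below is a standard threshold function, in the spirit of Martello and Toth [13]. The function $v_q$ is chosen to exploit the fact that, in CUTSQ, a small second square forces a large first one.

**Definition 3.** Given $q$ with $H/3<q\le H/2$, let
$$u_q(l)=\begin{cases}0&\text{if } l<q,\\ 1/2&\text{if } q\le l\le H-q,\\ 1&\text{if } l>H-q.\end{cases}$$
If $q\le W/6$, let $v_q(l)=l/W$. If $q>W/6$, let $p=\min\{q,W/4\}$ and
$$v_q(l)=\begin{cases}0&\text{if } l<p,\\ 1/6&\text{if } p\le l\le W/4,\\ 1/4&\text{if } W/4<l\le W/2-p,\\ 1/3&\text{if } l>W/2-p.\end{cases}$$
Finally, let $Q=\{H/2\}\cup\{h_j:H/3<h_j\le H/2\}$ and
$$F(q)=\sum_{i\in M}u_q(l_i)v_q(l_i),\qquad LB^*=\max\Big\{LB_C,\ \max_{q\in Q}\lceil F(q)\rceil\Big\}.$$

**Lemma 4.** *$LB^*\le z_{SQ}$, and $LB^*$ can be computed with $O(n\log n)$ arithmetic operations.*

**Proof.** By (2), the inequality follows if $u_q$ and $v_q$ are dual feasible. A family of total size at most $H$ has at most two elements of size at least $q$, and only one if some element exceeds $H-q$. Hence $u_q$ is dual feasible for $H$.

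For $v_q$ we may assume $q>W/6$, so that $W/6<p\le W/4$. Consider a family of total size at most $W$, and disregard its elements of value 0. It has at most five elements, and at most three of them exceed $W/4$. Let $a$ be the number of elements of value $1/3$.

(i) If $a=3$, the remaining length is less than $3p-W/2\le p$. There is no other element, and the total value is 1.

(ii) If $a=2$, the remaining length is less than $2p$. There is at most one other element, and the total value is at most $2/3+1/4$.

(iii) If $a=1$, the remaining length is less than $W/2+p<4p$. There are at most three other elements, at most two of value $1/4$. The total value is at most $1/3+2/4+1/6=1$.

(iv) Let $a=0$. If three elements have value $1/4$, the remaining length is less than $W/4<2p$, and the total value is at most $3/4+1/6$. Otherwise it is at most $2/4+3/6=1$.

As to the complexity, let $d_0>d_1>\cdots$ be the distinct sizes cut from an item. If $d_3$ exists, then $H\ge d_0\ge d_1+d_2\ge2d_2+d_3>3d_3$. Hence only the first three sizes can contribute to $F(q)$, and these are found, with their multiplicities, in constant time. Sort the resulting $O(n)$ sizes, and compute prefix sums of the numbers of squares and of their sizes. The domain of $u_qv_q$ splits into a bounded number of intervals, on each of which the function is constant or proportional to $l$. Each $F(q)$ is thus obtained by binary search in $O(\log n)$ time. □

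For the previous numerical example, $LB_C=8$ and $Q=\{25\}$. There are 24 squares larger than 25 and three of size 25, so $F(25)=24/3+3/12$. Hence $LB^*=9=z_{SQ}$.

In order to compare $LB^*$ with $z$, we construct a feasible solution by a two-phase method of the kind studied by Chung et al. [4]. A *shelf* is a row of items of total width at most $W$, and its height is that of its tallest item. The *Next-Fit Decreasing Height* algorithm (NFDH, Coffman et al. [6]) considers the items by non-increasing height, and starts a new shelf whenever the next item does not fit into the current one. Call item $j$ *wide* if $w_j>W/2$, and *narrow* otherwise.

```
procedure SHELF:
    put each wide item on a shelf of its own;
    pack the narrow items into shelves by NFDH;
    for each shelf, by non-increasing height, do
        put it into the first bin with enough residual height,
        opening a new bin if there is none
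    end for
end.
```

For the next two lemmas fix $q$, write $u=u_q$ and $v=v_q$, and let $\varphi_j$ be the contribution to $F(q)$ of the squares cut from item $j$. We use three facts. First, since $w_j<(k_j+1)h_j$,
$$k_jh_j>\frac{k_j}{k_j+1}\,w_j\ge\frac{w_j}{2}.\tag{3}$$
Second, $r_j\ge q$ implies $u(r_j)\ge1/2\ge u(h_j)/2$, so
$$\varphi_j\ge u(h_j)\,e_j,\qquad\text{where }\ e_j=\begin{cases}k_jv(h_j)&\text{if } r_j<q,\\ k_jv(h_j)+v(r_j)/2&\text{if } r_j\ge q.\end{cases}\tag{4}$$
Third,
$$\text{if } q>W/6,\text{ then } v(l)\ge1/6\text{ for all } l\ge q.\tag{5}$$

**Lemma 5.** *If item $j$ is wide, then $\varphi_j\ge u(h_j)/3$.*

**Proof.** We may assume $h_j\ge q$. By (4), it is enough to prove that $e_j\ge1/3$.

*Case 1: $k_j\ge2$.* If $q\le W/6$, then (3) gives $k_jh_j>2w_j/3>W/3$. If $q>W/6$, then (5) gives $e_j\ge2/6$.

In the remaining cases $k_j=1$, so $w_j=h_j+r_j$ and $h_j>w_j/2>W/4$.

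*Case 2: $k_j=1$ and $r_j\ge q$.* If $q\le W/6$, then $We_j=h_j+r_j/2>3w_j/4>W/3$. If $q>W/6$, then $e_j\ge1/4+1/12=1/3$.

*Case 3: $k_j=1$ and $r_j<q$.* Here $h_j>W/2-q$. If $q\le W/6$, this gives $h_j>W/3$. If $q>W/6$, then $h_j>\max\{W/2-q,W/4\}=W/2-p$, so $v(h_j)=1/3$. □

**Lemma 6.** *Let $B_1,\dots,B_s$ be the shelves of narrow items, in order of creation, and let $y_1\ge\dots\ge y_s$ be their heights. Then*
$$\sum_{j\text{ narrow}}\varphi_j\ge\frac13\sum_{i=2}^{s}u(y_i).$$

**Proof.** For $i<s$, shelf $B_i$ contains at least two items, each of height at least $y_{i+1}$. If $q>W/6$, then $\varphi_j\ge u(h_j)/6$ by (4) and (5), and the claim follows because $u$ is non-decreasing.

Let $q\le W/6$, so that $W\varphi_j\ge u(h_j)k_jh_j$. Write $k_jh_j=a_j+b_j$, where $b_j=w_j/6$ if $w_j>W/3$ and $h_j<W/6$, and $b_j=0$ otherwise. Since $b_j>0$ implies $k_j\ge2$, inequality (3) gives $a_j\ge w_j/2$ for all $j$.

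For $i<s$, let $c=c(i)$ be the first item of $B_{i+1}$. The total width of $B_i$ exceeds $W-w_c$. We claim that
$$\sum_{j\in B_i}a_j+b_c\ge W/3.\tag{6}$$
There are three possibilities.

- If $h_c\ge W/6$, every $j\in B_i$ has $b_j=0$ and $a_j\ge W/6$, and $|B_i|\ge2$.
- If $w_c\le W/3$, then $\sum_{j\in B_i}a_j>(W-w_c)/2\ge W/3$.
- Otherwise $b_c=w_c/6$. The left-hand side of (6) then exceeds $(W-w_c)/2+w_c/6=W/2-w_c/3$, which is at least $W/3$ because $c$ is narrow.

This proves (6). As all $a_j$ and $b_j$ are non-negative,
$$W\sum_{j\text{ narrow}}\varphi_j\ge\sum_{i=1}^{s-1}u(y_{i+1})\Big(\sum_{j\in B_i}a_j+b_{c(i)}\Big)\ge\frac W3\sum_{i=2}^su(y_i).\qquad\square$$

**Theorem 7.** *For every instance of 2BP|R|F, $z\le3LB^*+1$.*

**Proof.** Let $N\ge z$ be the number of bins used by SHELF. We may assume $N\ge2$. Let $y$ be the height of the shelf that opens the last bin.

*Case 1: $y\le H/3$.* This shelf fits into no earlier bin. Together with the shelves in the first bin it thus has height more than $H$, and each of bins $2,\dots,N-1$ is filled to more than $2H/3$. The total height $Y$ of all shelves therefore satisfies
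$$Y>H+\tfrac23H(N-2).$$
Let $A$ be the total item area. A wide item $j$ has area more than $Wh_j/2$. For $i<s$, shelf $B_i$ has total width more than $W/2$, so its items have area more than $Wy_{i+1}/2$. Since $y_1\le H$, we get $Y\le H+2A/W$. It follows that $N-2<3A/(WH)\le3LB^*$, and hence $N\le3LB^*+1$.

*Case 2: $y>H/3$.* Let $q=\min\{y,H/2\}$, which belongs to $Q$. When the last bin is opened, every earlier bin contains either two shelves of height at least $q$, or one of height more than $H-q$. The sum of $u_q$ over all shelf heights is therefore at least $N-1/2$. By Lemmas 5 and 6, and since $u_q(y_1)\le1$, this sum is at most $3F(q)+1$. Hence $N\le3LB^*+3/2$, and the result follows by integrality. □

Theorem 2, Lemma 4 and Theorem 7 give our main result.

**Corollary 8.** *$R(LB^*)=R(z_{SQ})=1/3$. Hence no lower bound on $z_{SQ}$, whatever its computing time, has a better asymptotic worst-case performance ratio than $LB^*$.*

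## 4. Other cutting rules

It is observed in [7] that taking the largest squares and taking the fewest squares are different objectives, as shown by a $70\times60$ rectangle. The same rectangle, scaled down and with a square attached, separates the two objectives in the worst case.

**Theorem 9.** *There is a rule $D$ that cuts every item into the minimum number of squares and has $R(z_D)\le11/36<1/3$.*

**Proof.** Let $W=25$ and $H=11$, and take $36t$ items of size $13\times6$. They are exclusive, so $z=36t$. Cut each item into columns of widths 6, 4 and 3. The first column is a square. Cut the second into squares of sizes $4,2,2$, and the third into squares of sizes $3,3$.

We first show that six squares is the minimum, by counting spanning trees as in Kenyon [12]. Brooks et al. [2] associate with a dissection into $k$ squares a connected loopless network with $k$ edges and two poles. The sides of the rectangle are in the ratio $\tau:\tau'$, where $\tau$ and $\tau'$ count the spanning trees before and after the poles are identified. Adding an edge between the poles gives a graph with $k+1$ edges and $\tau+\tau'$ spanning trees. In our case this number is a positive multiple of $13+6=19$.

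A graph with at most six edges has at most $\binom62=15$ spanning trees, unless it has four vertices and six edges. In that case it is either $K_4$, which has 16 spanning trees, or it has two parallel edges, which excludes 4 of the 20 triples of edges. Hence $k\ge6$.

Now arrange the squares of 36 items in rows of length 24, each made of equal squares. We obtain 9 rows of height 6, 6 of height 4, 9 of height 3 and 6 of height 2. These fit into 11 bins:

- five bins with rows of heights $(6,3,2)$;
- four bins with rows of heights $(6,4)$;
- one bin with rows of heights $(4,4,3)$;
- one bin with rows of heights $(3,3,3,2)$.

Hence $z_D\le11t$. □

The next result limits all rules at once. It therefore also applies to the maximum of the bounds given by any collection of rules.

**Theorem 10.** *For every cutting rule $D$, $R(z_D)\le2/5$.*

**Proof.** Let $W=25$ and $H=9$, and take $n$ items of size $13\times5$. They are exclusive, so $z=n$.

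Identify an item with $[0,13]\times[0,5]$. A square cut from it has size at most 5, so if its right edge lies beyond abscissa 9, its left edge lies beyond abscissa 4. Every square is thus contained in $[0,9]\times[0,5]$ or in $[4,13]\times[0,5]$. Whatever the cutting, the squares of one item can therefore be packed into two $9\times5$ rectangles. Five such rectangles, rotated, fill a bin. Hence $z_D\le\lceil2n/5\rceil$. □

## 5. Long bins and square bins

The instances of Theorem 2 have $W=2H$. For long bins the relaxation is better, and its ratio tends to $1/2$. Let $R_\rho$ denote the asymptotic worst-case performance ratio over instances with $W=\rho H$. The proof weights the shelves by an optimal dual solution of a one-dimensional problem, an idea due to Caprara [3].

**Theorem 11.** *For every rational $\rho\ge2$,*
$$\frac12-\frac1{2\rho}\le R_\rho(z_{SQ})\le\frac12.$$

**Proof.** For the upper bound, take $tH$ items of size $(\lfloor W/2\rfloor+1)\times1$. They can neither be rotated nor placed side by side, so $z=t$. They are cut into unit squares, so $z_{SQ}\le\lceil t(1/2+1/W)\rceil$. Now let $t$ and $W$ grow.

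For the lower bound, apply NFDH to all items, obtaining shelves $B_1,\dots,B_s$ of heights $y_1\ge\dots\ge y_s$. Consider the one-dimensional instance with sizes $y_i$ and capacity $H$, and let $\lambda$ be the value of its configuration linear program, in which a pattern may use any number of copies of each size. Karmarkar and Karp [11] proved that the integer optimum is at most $\lambda+O(\log^2(\lambda+2))$. The same bound therefore holds for $z$.

Let $\pi\ge 0$ be an optimal dual solution, indexed by the distinct sizes, and set $f_0(l)=\max(\{0\}\cup\{\pi(y_i):y_i\le l\})$. This function is non-decreasing and dual feasible for $H$. Define $f(l)=f_0(l)$ for $l\le H/2$, and $f(l)=\max\{f_0(l),1/2\}$ for $l>H/2$.

The function $f$ is also non-decreasing and dual feasible. Indeed, if a feasible family has an element larger than $H/2$, then two copies of the rest of the family fit together into $H$, so the rest has value at most $1/2$. Moreover, $\sum_if(y_i)\ge\lambda$.

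Let $g_j=k_jh_j+r_j/2$ if $r_j>H/2$, and $g_j=k_jh_j$ otherwise. The sum of $lf(l)$ over the squares of item $j$ is at least $f(h_j)g_j$. We have $g_j\ge w_j/2$ by (3), and $g_j\ge w_j-H/2$ in both cases. Thus
$$\sigma_j:=g_j-w_j/2\ge\max\{0,(w_j-H)/2\}.$$
If $c$ is the first item of $B_{i+1}$, then
$$\sum_{j\in B_i}\frac{w_j}2+\sigma_c>\frac{W-w_c}2+\frac{w_c-H}2=\frac{W-H}2.$$
Applying (2) with $u=f$ and $v(l)=l/W$, and summing as in Lemma 6, we obtain
$$Wz_{SQ}\ge\sum_jf(h_j)g_j\ge\frac{W-H}2\sum_{i=2}^sf(y_i)\ge\frac{W-H}2(\lambda-1).$$
Together with the bound on $z$, this proves the claim. □

We finally consider the second relaxation of [7], in which the items of $T=\{j:w_j>H\}$ are left uncut and CUTSQ is applied to the others. Let $z_T$ be its optimal value. For square bins $T$ is empty, so $z_T=z_{SQ}$.

**Corollary 12.** *$1/3\le R(z_T)\le1/2$, and the upper bound holds even for square bins.*

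**Proof.** The lower bound follows from $z_T\ge z_{SQ}$. For the upper bound, let $W=H=2t$ and take $4t$ items of size $(t+1)\times t$. Two items in a bin are separated by a horizontal or a vertical line, and both must then have their longer side parallel to that line. All items in a bin thus have the same orientation, and there are at most two of them, so $z=2t$. CUTSQ produces $4t$ squares of size $t$ and $4t^2$ unit squares, so $z_T=t+1$. □

We have not determined the exact value of $R(z_T)$. Nor have we determined the best ratio achievable by a cutting rule, which by Corollary 8 and Theorem 10 lies between $1/3$ and $2/5$. By Theorem 2, any rule with ratio above $1/3$ must sometimes avoid cutting the largest square.
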